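\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Computational Cost of Smoothing:\\
PAC Estimates of Probabilistic Automata\\ under the KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Estimates of label class distributions give one guarantee for
classification when they are accurate in $L_1$ distance, and another
when they are accurate in KL-divergence. For strings of unbounded
length, the known general conversion from the first kind of estimate
to the second takes exponential time. We settle whether this can be
avoided for probabilistic deterministic automata with distinguishable
states. Let $L$ bound the expected string length. If states are
distinguished by complete strings, as in the work of Clark and
Thollard, we give a polynomial-time KL learner whose sample size is
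logarithmic in $L$, which is optimal. If they are distinguished by
prefixes, or even by single symbols, then efficient $L_1$ learning needs
no dependence on $L$, and logarithmic dependence still suffices for
inefficient KL learning. However, assuming that noisy parity is hard,
efficient KL learning needs almost linear dependence, and linear
dependence suffices. Hence smoothing cannot be made efficient in
general. The proof constructs binary automata whose $n$ states have
output probabilities almost $1/n$ apart, and whose output on a single
long run is pseudorandom.
\end{abstract}

{\bf keywords.} smoothing, probabilistic automata, universal coding,
noisy parity

\section{Introduction}

One way to classify strings is to fit a probabilistic automaton to each
label class, and to compare the probabilities that the automata assign
to a new string. Palmer and Goldberg~\cite{pg06} bound the
misclassification rate of this method by the $L_1$ errors of the fitted
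distributions, and its log-likelihood risk by their KL-divergences.
They ask whether an estimate with small $L_1$ error can always be
smoothed into one with small KL-divergence. For strings of a fixed
length one can mix in the uniform distribution~\cite{cgg}, at a cost
polynomial in the length. For unbounded length, they mix in every
distribution having a description as long as that of the target. The
sample size stays polynomial, but the hypothesis has exponentially many
components, and the target must have bounded precision.

Their question comes from the learning of probabilistic deterministic
finite automata (PDFAs). This problem is as hard as learning noisy
parity~\cite{kearns}, so it is usual, following Ron et al.~\cite{rst},
to assume that any two states give noticeably different probabilities
to some string. Under that assumption Clark and Thollard~\cite{ct} learn
PDFAs in KL-divergence, with a sample size polynomial in a bound $L$ on
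the expected length of strings. They show that some such bound is
needed. For $L_1$ distance it is not needed~\cite{pg07}. Later work,
such as that of Balle et al.~\cite{bcg}, also allows states to be
distinguished by prefixes. This is the more useful condition when
strings are long, since each complete string then tends to be
improbable.

In this paper we determine how the sample size depends on $L$ under both
conditions. The table omits factors polynomial in the other parameters.
Its top left entry is from~\cite{pg07}. The lower bound in its bottom
right entry holds for every $\kappa>0$, assuming that noisy parity is
hard, and all the other bounds are unconditional.

\begin{center}
\begin{tabular}{l|c|c}
States distinguished by & \ complete strings\ \ & \ prefixes\\ \hline
$L_1$, polynomial time & $O(1)$ & $O(1)$\\
KL, unlimited time & $\Theta(\log L)$ & $\Theta(\log L)$\\
KL, polynomial time\ \ & $\Theta(\log L)$ &
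\ $O(L)$, but not $O(L^{1-\kappa})$
\end{tabular}
\end{center}

The first column removes both the exponential running time and the
precision requirement from the result of~\cite{pg06} on automata. It
improves the dependence on $L$ in~\cite{ct} exponentially. The second
column is our main result. It shows an exponential gap between the
sample sizes of efficient and inefficient learners, as functions of
$L$, and this gap is present only under the KL-divergence.

For an artificial class such a gap is easy to arrange, by letting a rare
event produce a long pseudorandom string. The difficulty is to produce
that string with a distinguishable automaton, which reveals information
about its state at every step. We construct binary automata with $n$
states whose output probabilities are $n^{-1-\alpha}$ apart, for any
$\alpha>0$. This is nearly the largest possible separation. They can be
learned from polynomially many independent runs, yet a single run of any
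prescribed polynomial length cannot be told from fair coin flips. Thus
distinguishability does not give polynomial-time prediction unless the
automaton is restarted.

The parity automaton of Kearns et al.~\cite{kearns} is the starting
point of our construction. It has states that are almost
indistinguishable, and is hard to learn in $L_1$ distance too. Lower
bounds for predicting hidden Markov models~\cite{sklv,hjw} do not impose
distinguishability either. Chen et al.~\cite{chen} show that the KL
error of proper estimators of sequence models can grow linearly with the
length. Our lower bound allows any hypothesis that can be evaluated
efficiently. The construction borrows three ideas from cryptography:
hiding a value from a few probes~\cite{isw}, viewing noisy leakage as
rare probing~\cite{ddf}, and absorbing known linear shifts into noisy
parity examples~\cite{acps}. Our algorithm uses the state merging method
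of~\cite{rst,ct} and a version of a code of Willems~\cite{willems}.

\subsection{Notation and Terminology}

Logarithms are natural unless a base is given. We write
\[
L_1(D,H)=\sum_x|D(x)-H(x)|,\qquad
I(D\|H)=\sum_xD(x)\log\frac{D(x)}{H(x)}.
\]
The negative part of $\log(D/H)$ is at most $H/D$, so its expectation
under $D$ is at most $1$. By Markov's inequality, for $t>0$,
\begin{equation}\label{markov}
\Pr_{x\sim D}\left[H(x)<e^{-t}D(x)\right]\le\frac{I(D\|H)+1}{t}.
\end{equation}

The alphabet $\Sigma$ has $\sigma\ge2$ symbols, including a final symbol
$\#$. A PDFA has a finite set of states, a start state, a transition
function $\tau$, and a distribution $\theta_q$ on $\Sigma$ for each
state $q$. In state $q$ it emits $a\sim\theta_q$. It stops if $a=\#$,
and otherwise moves to $\tau(q,a)$. Let $D_q$ be the distribution of the
string emitted from $q$, and let $D_q[w]$ be the probability that this
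string begins with $w$. The distribution from the start state of
automaton $A$ is $D_A$. We let $n$ bound the number of states, and $L$
bound the expected length under every $D_q$.

\begin{definition}
A PDFA is \emph{prefix-distinguishable} with parameter $\mu\in(0,1]$ if
for all states $q\neq q'$ there is a word $w$ with
$|D_q[w]-D_{q'}[w]|\ge\mu$. It is \emph{string-distinguishable} if $w$
can always be chosen to end in $\#$, and \emph{symbol-distinguishable}
if $w$ can always be chosen to be a single symbol.
\end{definition}

String-distinguishability is the condition used in~\cite{ct,pg06,pg07}.

\subsection{Learning Framework}

A learner is given $n,\Sigma,\mu,L,\epsilon,\delta$ and independent
examples from $D_A$. As in~\cite{kearns}, it outputs an \emph{evaluator},
a program that computes $H(x)$ for some distribution $H$. With
probability at least $1-\delta$, an $L_1$ learner must achieve
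$L_1(D_A,H)\le\epsilon$, and a KL learner must achieve
$I(D_A\|H)\le\epsilon$. The distribution $H$ need not come from a PDFA.

\begin{definition}
A learner is \emph{efficient} if it runs in time polynomial in $n$,
$\sigma$, $1/\mu$, $1/\epsilon$, $1/\delta$, $\log L$ and the total
length of its examples, and its evaluator runs in time polynomial in
these quantities and $|x|$.
\end{definition}

Our computational lower bound holds even if both running times may be
polynomial in $L$. It uses the usual assumption on learning parity with
noise (LPN), in its decision form~\cite{bfkl}.

\begin{definition}
A \emph{noisy parity example} of $s\in\F_2^d$ is a pair
$(v,v\cdot s+e)$, where $v$ is uniform in $\F_2^d$ and, independently,
$e=1$ with probability $1/4$. The \emph{LPN assumption} states that, for
uniform $s$, every randomized polynomial-time algorithm has advantage
$o(1)$ in distinguishing polynomially many such examples from uniformly
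random pairs.
\end{definition}

\section{Results}

Section~\ref{upper} gives the learning algorithm, and
Section~\ref{lower} shows that logarithmic dependence on $L$ is
necessary. Section~\ref{prg} constructs the pseudorandom automata.
Section~\ref{smooth} derives the consequences for smoothing and for
classification.

\subsection{Bounds on Sample Size}\label{upper}

Our hypothesis follows a learned automaton for as long as the sample
justifies doing so. It then hands the rest of the string to a fixed
distribution $W$ on complete strings.

\begin{theorem}\label{switch}
There is an efficient algorithm that, given $\eta\in(0,1]$, draws
$\mathrm{poly}(n,\sigma,1/\mu,1/\delta)/\eta$ examples from a
prefix-distinguishable PDFA $A$ and outputs an evaluator making at most
one call to an evaluator for $W$. With probability at least $1-\delta$,
\[
L_1(D_A,H)\le2\eta+\sqrt{2\eta}
\quad\mbox{and}\quad
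I(D_A\|H)\le\eta(1+R),
\]
where $R=\max_qI(D_q\|W)$.
\end{theorem}

\begin{proof}
Put
\[
b=\left\lceil\frac{50}{\mu^2}\log\frac{9(n\sigma+1)}{\delta}\right\rceil,
\qquad
m=\left\lceil\frac{18bn\sigma}{\eta\delta}\right\rceil,
\qquad
K=\left\lceil\frac{3n}{\delta}\right\rceil .
\]

\emph{The graph.} We grow a partial transition graph $G$, storing $b$
strings at each vertex. Initially there is only a start vertex, which
stores $b$ examples. A string is traced through $G$ until it ends, or
until it \emph{exits} at $(v,a)$ by emitting a symbol $a\ne\#$ for which
the current vertex $v$ has no edge.

In each round, draw $m$ new examples. If no pair $(v,a)$ is the exit of
at least $b$ of them, stop. Otherwise take the first such pair, and
collect the suffixes that follow the first $b$ of these exits. Suppose
that at some vertex the stored strings have all their empirical prefix
probabilities within $\mu/2$ of those of the suffixes. Then direct the
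edge $(v,a)$ to that vertex. If there is no such vertex, direct it to a
new vertex storing the suffixes. Perform at most $n\sigma+1$ rounds.

Suppose that so far $G$ is a subgraph of the target. Given the traced
parts of the examples, the collected suffixes are independent draws from
$D_{\tau(v,a)}$. The strings with a given prefix form an interval in
lexicographic order. The Dvoretzky--Kiefer--Wolfowitz
inequality~\cite{massart} bounds by $2e^{-2bt^2}$ the probability that
the empirical distribution function of $b$ draws errs anywhere by more
than $t$. So all prefix probabilities are estimated within $\mu/5$,
except with probability $2e^{-b\mu^2/50}$. Two such accurate samples
differ by at most $2\mu/5$ if they come from the same state, and by at
least $3\mu/5$ otherwise. The new edge is therefore correct.

If the probability of exiting $G$ exceeds $\eta/2$, some pair has at
least $2b$ exits in expectation. By a Chernoff bound the round then
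stops with probability at most $e^{-b/4}$. The target has at most
$n\sigma$ edges. Hence, except with probability
$3(n\sigma+1)e^{-b\mu^2/50}\le\delta/3$, the final $G$ is a subgraph of
the target with exit probability at most $\eta/2$. Fix such a $G$.

\emph{The hypothesis.} Let $N_v(x)$ count the symbols emitted from $v$
while $x$ is traced, including an exit symbol or $\#$. Draw $m$ new
examples, and let $M_v$ be the sum of their values of $N_v$. Draw $Km$
more, and collect the first $M_v$ symbols emitted from $v$ while they are
traced, padding arbitrarily if there are too few. If $a$ occurs
$c_{v,a}$ times among these symbols, put
$\hat\theta_v(a)=(c_{v,a}+1)/(M_v+\sigma)$.

The distribution $H$ follows $G$ with the probabilities $\hat\theta_v$.
It \emph{switches} just after an exit, or just before it would emit from
some $v$ for the $(M_v+1)$st time. On switching it draws the rest of the
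string from $W$.

\emph{The error.} If padding is needed at $v$, then the first of $K+1$
identically distributed batches has strictly the largest count. So
padding is needed somewhere with probability at most
$n/(K+1)\le\delta/3$. We set this event aside, and analyse the version
that pads with fresh draws from $\theta_v$. Given $M_v$, the collected
symbols are then independent draws from $\theta_v$. For a binomial
count, $\E[\theta_v(a)/(c_{v,a}+1)]\le1/(M_v+1)$, so Jensen's inequality
gives
\begin{equation}\label{laplace}
\E[I(\theta_v\|\hat\theta_v)\mid M_v]
\le\log\frac{M_v+\sigma}{M_v+1}\le\frac{\sigma}{M_v+1}.
\end{equation}
Let $N_v=N_v(x)$ for a new $x\sim D_A$. This example is exchangeable
with the $m$ examples that define $M_v$. Thus, reading $0/0$ as $0$,
\begin{equation}\label{exchange}
\Pr[N_v>M_v]\le\frac1{m+1},\qquad
\E\frac{\min(N_v,M_v)}{M_v+1}\le\E\frac{2N_v}{N_v+M_v}\le\frac2{m+1}.
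\end{equation}
Define two functions of the training data,
\[
U=\sum_v\E_x[\min(N_v,M_v)]\,I(\theta_v\|\hat\theta_v),
\qquad V=\sum_v\Pr_x[N_v>M_v].
\]
By (\ref{laplace}) and (\ref{exchange}), $\E[U+V]\le3n\sigma/m$. So
$U+V\le\eta/2$ except with probability $\delta/3$. In that case a string
from $D_A$ causes a switch with probability at most $\eta$.

By the chain rule, the symbols before the switch contribute at most $U$
to $I(D_A\|H)$. After a switch the rest of the string has distribution
$D_q$ for some $q$, so it contributes at most $\eta R$. For the $L_1$
bound, let $D'$ follow the true probabilities until the switch and $W$
afterwards. Then $L_1(D_A,D')\le2\eta$ and $I(D'\|H)\le U$, and
Pinsker's inequality completes the proof.\qed
\end{proof}

It remains to choose $W$.

\begin{theorem}\label{bounds}
For $\epsilon\le1$, the following sample sizes suffice, up to a factor
polynomial in $n$, $\sigma$, $1/\mu$ and $1/\delta$.
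\begin{enumerate}
\item[(a)] For prefix-distinguishable PDFAs, $1/\epsilon^2$ for an
efficient $L_1$ learner, and $L/\epsilon$ for an efficient KL learner.
\item[(b)] For prefix-distinguishable PDFAs, $\log(L+1)/\epsilon$ for a
KL learner with unlimited time.
\item[(c)] For string-distinguishable PDFAs, $\log(L+1)/\epsilon$ for an
efficient KL learner.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{switch}, with $\eta=\epsilon^2/8$ for $L_1$ distance
and $\eta=\epsilon/(1+R)$ for KL-divergence. For (a), take
$W(x)=\sigma^{-|x|}$, which gives $R\le L\log\sigma$.

For the other parts, let $\Lambda(y)$ be the probability of a word $y$
of length $\ell$ when $\theta$ is chosen uniformly from the simplex and
$\ell$ symbols are drawn independently from $\theta$. Under $\Lambda$
all vectors of symbol counts are equally likely, as are all words with
given counts. Therefore
\begin{equation}\label{types}
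\Lambda(y)\ge(\ell+1)^{-(\sigma-1)}\prod_{i=1}^{\ell}\theta(y_i)
\qquad\mbox{for every }\theta.
\end{equation}

For (b), let $W$ choose a uniformly random transition function on $n$
states, choose each $\theta_q$ uniformly and independently, and run the
result from the first state. Applying (\ref{types}) at each state gives
$W(x)\ge(n(|x|+1))^{-n\sigma}D_q(x)$. Hence
$R\le n\sigma\log(n(L+1))$.

For (c), let $W$ concatenate independent pieces and stop at the first
$\#$. A piece has length $\ell\ge1$ with probability
$1/(\ell(\ell+1))$, and its contents are drawn from $\Lambda$. Dynamic
programming over the last boundary between pieces computes $W(x)$ in
polynomial time. (The final piece has length at least $\ell$ with
probability $1/\ell$.)

Call a state \emph{quick} if it gives probability at least $\mu$ to some
complete string. By string-distinguishability, at most one state is not
quick. Deleting a cycle from a path does not decrease its probability,
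so from a quick state the automaton stops within $n$ symbols with
probability at least $\mu$. The number $Z$ of symbols emitted from quick
states thus satisfies $\Pr[Z>jn]\le(1-\mu)^j$, and $\E Z\le n/\mu$.

Divide $x\sim D_q$ into maximal stretches emitted from a single state,
with lengths $\ell_1,\ldots,\ell_J$. Then $J\le2Z+1$. Take these
stretches as the pieces. By (\ref{types}) and the inequality
$\log(\ell+1)\le\log(L+1)+\ell/L$,
\[
\log\frac{D_q(x)}{W(x)}\le(\sigma+1)\sum_{i=1}^J\log(\ell_i+1)
\le(\sigma+1)\left(J\log(L+1)+\frac{|x|}L\right).
\]
Hence $R\le(\sigma+1)((2n/\mu+1)\log(L+1)+1)$.\qed
\end{proof}

\subsection{Lower Bounds}\label{lower}

Theorem~\ref{switch} turns a code $W$ with redundancy $R$ into a learner
with sample size proportional to $1+R$. Conversely, a learner with
sample size $m$ yields a code that usually loses only $O(m)$. We show
this using a rarely entered component, a device that appears
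in~\cite{ct}.

Let $\Sigma=\{0,1,\#\}$ and $L\ge20$. Let $B$ be a PDFA in which every
state emits $\#$ with probability $1/L$. The number $N$ of bits that it
emits satisfies
\begin{equation}\label{length}
\Pr[N<L/4]\le0.3,\qquad\Pr[N>10L]\le e^{-10}.
\end{equation}
Given $m\ge1$, let $\xi$ be the power of two with
$1/(8m)<\xi\le1/(4m)$. Form $B'$ by adding a new start state. It emits
$\#$ with probability $1-\xi$, and otherwise emits $0$ and moves to the
start of $B$. All expected lengths in $B'$ are at most $L$. The word
$\#$ distinguishes the new state from the others by at least $1/2$.

\begin{lemma}\label{code}
Suppose a KL learner succeeds on $B'$ with $m$ examples, $\epsilon=1$
and $\delta=1/4$. Let $H$ be its output on $m$ copies of $\#$. With
probability at least $1/2$ over the learner's coins,
\begin{equation}\label{covers}
\Pr_{x\sim D_B}\left[H(0x)\ge e^{-170m}D_B(x)\right]\ge0.9.
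\end{equation}
\end{lemma}

\begin{proof}
A true sample consists of copies of $\#$ with probability at least
$3/4$. So the learner achieves $I(D_{B'}\|H)\le1$ on that sample with
probability at least $1/2$. In this event, (\ref{markov}) shows that the
strings with $H<e^{-160m}D_{B'}$ have probability at most
$1/(80m)\le\xi/10$. Now condition on the first symbol being $0$, and use
$D_{B'}(0x)=\xi D_B(x)\ge e^{-10m}D_B(x)$.\qed
\end{proof}

\begin{theorem}
Every KL learner needs $\Omega(\log L)$ examples, with $\epsilon=1$ and
$\delta=1/4$. This holds for two-state PDFAs that are both string- and
symbol-distinguishable with $\mu=1/2$.
\end{theorem}

\begin{proof}
Let $J=\lfloor\sqrt{L/40}\rfloor$. For $1\le j\le J$, let $B_j$ have one
state, with each emitted bit equal to $1$ with probability $j/J$. Let
$E_j$ be the set of strings that have at least $L/4$ bits, and whose
fraction of ones differs from $j/J$ by less than $1/(2J)$. These sets
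are disjoint. By (\ref{length}) and Chebyshev's inequality,
$D_{B_j}(E_j)\ge0.7-4J^2/L\ge0.6$.

The distribution of $H$ in Lemma~\ref{code} does not depend on $j$. When
(\ref{covers}) holds for $B_j$, we have $H(0E_j)\ge e^{-170m}/2$. Thus
$1\ge\sum_j\E H(0E_j)\ge Je^{-170m}/4$.\qed
\end{proof}

\subsection{Pseudorandom automata with distinguishable states}
\label{prg}

The automata of this section emit bits and never stop. A state consists
of a clock and a $k$-bit register, which accumulates secret parities of
the output. The bias of the next bit is a weighted sum of $k$ signs,
each given by a linear function of the register. These functions form a
basis, which makes the states distinguishable. The basis changes with
the clock, so that any few functions used at nearby times are linearly
independent.

Fix integers $d,r\ge1$ and $k\ge2$. Put $p=kd$ and $n=rp2^k$. Let
$\gamma$ be a power of two, and put $\rho=2\gamma n$. Assume that
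\begin{equation}\label{params}
(rpk)^{r-1}<2^{k-1},\qquad\rho\le1.
\end{equation}
Choose vectors $h_{u,j}\in\F_2^k$, for $0\le u<rp$ and $1\le j\le k$,
such that
\begin{enumerate}
\item[(i)] for each $u$, the vectors $h_{u,1},\ldots,h_{u,k}$ form a
basis;
\item[(ii)] any $r$ or fewer vectors with distinct indices are linearly
independent.
\end{enumerate}
They can be chosen greedily in time polynomial in $n$, as in the
Gilbert--Varshamov bound. A new vector must avoid the span of the
earlier vectors with the same $u$, which has at most $2^{k-1}$ elements.
It must also avoid the sums of at most $r-1$ earlier vectors, of which
there are at most $(rpk)^{r-1}$. By (\ref{params}) a choice remains.

Let $E_0,\ldots,E_{p-1}$ be the $k\times d$ matrices over $\F_2$ with a
single nonzero entry, and extend this list periodically. Define weights
\[
\lambda_{u,j}=2^{j-1}\quad(j<k),\qquad\lambda_{u,k}=(2u+1)2^{k-1}.
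\]
For $s\in\F_2^d$, the automaton $M_s$ has the $n$ states $(u,z)$ with
$0\le u<rp$ and $z\in\F_2^k$. It starts at $(0,0)$. In state $(u,z)$ it
emits $0$ with probability $(1+\beta(u,z))/2$, where
\[
\beta(u,z)=\gamma\sum_{j=1}^k\lambda_{u,j}(-1)^{h_{u,j}\cdot z}.
\]
On emitting the bit $x$ it moves to $((u+1)\bmod rp,\ z+xE_us)$. We
write $M_s[y]$ for the probability that its output begins with $y$.

\begin{lemma}\label{biases}
The values $\beta(u,z)/\gamma$ are the odd integers between $-n$ and
$n$, each occurring once. If $s\ne0$ then $M_s$ is strongly connected.
For every $s$, the first $N$ bits $y$ of the output satisfy
\begin{equation}\label{gain}
\Pr\left[M_s[y]<e^{N\gamma^2/8}\,2^{-N}\right]\le e^{-N\gamma^2/16}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u$. By (i), each choice of the $k$ signs occurs for exactly one
$z$. The first $k-1$ terms of the sum give each odd integer of absolute
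value below $2^{k-1}$ once. Adding the last term gives each odd integer
whose absolute value lies between $u2^k$ and $(u+1)2^k$. This proves the
first claim.

In $p$ steps the automaton can add $Xs$ to its register, for any matrix
$X$. If $s\neq0$ this can be any vector, which proves the second claim.

In every state,
$(\sqrt{1+\beta}+\sqrt{1-\beta})/2\le1-\beta^2/8\le e^{-\gamma^2/8}$.
Conditioning on one bit at a time gives
$\E\sqrt{2^{-N}/M_s[y]}\le e^{-N\gamma^2/8}$, and (\ref{gain}) follows
from Markov's inequality.\qed
\end{proof}

So the output probabilities are $\gamma$ apart, and anyone who knows $s$
can compress a long run. The next lemma produces such a run without
knowing $s$.

\begin{lemma}\label{simulate}
There is a randomized algorithm, running in time polynomial in $n$ and
$T$, that maps $T$ pairs $(v_t,b_t)\in\F_2^d\times\F_2$ to a string of
$T$ bits, with the following properties. On uniformly random pairs its
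output is uniform. On noisy parity examples of any $s$, its output is
within $L_1$ distance $2(\rho p+T(\rho p)^r)$ of the first $T$ bits of
$M_s$.
\end{lemma}

\begin{proof}
Write the output of $M_s$ as $x_0x_1\ldots x_{T-1}$. At time $t$ the
clock is $u_t=t\bmod rp$ and the register is $C_ts$, where
$C_t=\sum_{i<t}x_iE_i$.

\emph{A second description of the run.} Choose independent marks
$j_t\in\{0,\ldots,k\}$, with $\Pr[j_t=j]=2\gamma\lambda_{u_t,j}$ for
$j\ge1$. Call $t$ \emph{active} if $j_t\ge1$, and \emph{idle} otherwise.
Since $\sum_j\lambda_{u,j}<n$, each time is active with probability at
most $\rho$. At an idle time let $x_t$ be uniform. At an active time put
$h_t=h_{u_t,j_t}$ and
\[
x_t=V_t(x)\cdot s+e_t,\qquad V_t(x)=C_t^{\top}h_t,
\]
where $e_t$ is fresh noise with distribution $\nu(0)=3/4$, $\nu(1)=1/4$.
Averaging over $j_t$ and $e_t$, the expectation of $(-1)^{x_t}$ given
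the earlier bits is $\beta(u_t,C_ts)$. So this process has the same
distribution as the run of $M_s$. Given marks with $a$ active times, it
produces $x$ with probability
\begin{equation}\label{law}
2^{-(T-a)}\prod_{t\ \mathrm{active}}\nu(x_t+V_t(x)\cdot s).
\end{equation}

\emph{Good marks.} Divide the active times into maximal \emph{clusters}
in which consecutive members differ by at most $p$. Call the marks
\emph{good} if the first $p$ times are idle and every cluster has at
most $r$ members. There are at most $Tp^r$ increasing sequences of $r+1$
times with gaps at most $p$. So the marks fail to be good with
probability at most $\rho p+T(\rho p)^r$.

Fix good marks, and fix any values for the active bits. We claim that
the affine map
\begin{equation}\label{affine}
(x_t)_{t\ \mathrm{idle}}\ \longmapsto\
(V_t(x))_{t\ \mathrm{active}}\in(\F_2^d)^a
\end{equation}
is onto. Treat the clusters in order of time. Each is immediately
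preceded by $p$ idle bits, which have no effect on $V_t$ in earlier
clusters. Changing these bits adds one arbitrary matrix $X$ to every
$C_t$ in the cluster, and so adds $X^{\top}h_t$ to $V_t$. The times in
the cluster differ by at most $(r-1)p$, so their clock values are
distinct. By (ii) their vectors $h_t$ are linearly independent. We can
therefore choose $X$ to give all the $V_t$ in the cluster any desired
values, which proves the claim. In particular, every fibre of
(\ref{affine}) has $2^{T-a-ad}$ elements.

\emph{The algorithm.} Draw the marks. If they are not good, output a
uniform string. Otherwise set $x_t=b_t$ at active times. Then use
Gaussian elimination to choose the idle bits uniformly subject to
$V_t(x)=v_t$ at all active times. None of these steps uses $s$.

Given good marks and noisy parity examples, the algorithm outputs $x$
with probability
\[
2^{-(T-a-ad)}\prod_{t\ \mathrm{active}}2^{-d}\nu(x_t+V_t(x)\cdot s),
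\]
which equals (\ref{law}). For uniformly random pairs, the same formula
holds with $1/2$ in place of $\nu$, and it equals $2^{-T}$.\qed
\end{proof}

\begin{theorem}\label{pseudo}
Assume LPN. Fix an integer $c\ge1$ and a rational $\alpha\in(0,1]$. For
large $d$ the parameters can be chosen so that $d\le n\le d^{O(1)}$, the
output probabilities of $M_s$ are at least $\gamma\ge n^{-1-\alpha}$
apart, and the following holds. For uniform $s$, every randomized
polynomial-time algorithm has advantage $o(1)$ in distinguishing the
first $n^c$ bits of $M_s$ from uniform bits.
\end{theorem}

\begin{proof}
Take $r=\lceil3c/\alpha\rceil$ and $k=r\lceil\log_2d\rceil$. Let
$\gamma$ be the power of two in $[n^{-1-\alpha},2n^{-1-\alpha})$. Then
$n=d^{r+1+o(1)}$ and $(rpk)^{r-1}=d^{r-1+o(1)}$, while $2^k\ge d^r$. For
large $d$ we have $p\le n^{\alpha/3}$ and $\rho\le4n^{-\alpha}$, so
(\ref{params}) holds and $\rho p\le n^{-\alpha/2}$. With $T=n^c$, the
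error in Lemma~\ref{simulate} is at most
$2(n^{-\alpha/2}+n^{-c/2})=o(1)$. Composing a distinguisher with the
algorithm of that lemma gives a polynomial-time distinguisher for LPN
with the same advantage, up to $o(1)$.\qed
\end{proof}

A stronger assumption gives longer runs. Suppose LPN is hard for time
$2^{d^{\zeta}}$, for some $\zeta>0$. Take
$k=\lfloor d^{\zeta/2}\rfloor$, and let $r$ be a small enough multiple
of $k/\log k$. The same proof then gives pseudorandomness for run length
and running time $n^{\Omega(\log n/\log\log n)}$.

\begin{corollary}\label{onerun}
Assume LPN, and fix $b,\kappa>0$. No polynomial-time algorithm predicts
the first $T$ bits of a run, one at a time, with expected total log loss
within $n^bT^{1-\kappa}$ of that of the true automaton. This holds for
strongly connected binary automata whose $n$ output probabilities are at
least $n^{-2}$ apart.
\end{corollary}

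\begin{proof}
Use Theorem~\ref{pseudo} with $\alpha=1$ and $T=n^c$, where
$c\kappa\ge b+5$. The predictions multiply to give a distribution $H$ on
$\{0,1\}^T$. Accept $y$ if $H(y)\ge100\cdot2^{-T}$. A uniform string is
accepted with probability at most $0.01$. If $s\ne0$, then by
(\ref{markov}) a run of $M_s$ has
$H(y)\ge e^{-10(n^bT^{1-\kappa}+1)}M_s[y]$ with probability at least
$0.9$. Since $n^bT^{1-\kappa}+1=o(T\gamma^2)$, it follows from
(\ref{gain}) that the run is accepted with probability at least
$0.9-o(1)$. This contradicts Theorem~\ref{pseudo}.\qed
\end{proof}

With unlimited time, the mixture used for Theorem~\ref{bounds}(b) loses
only $O(n\log(nT))$.

\subsection{Smoothing in polynomial time}\label{smooth}

We now show that the exponent of $L$ in Theorem~\ref{bounds}(a) is
optimal.

\begin{theorem}\label{main}
Assume LPN, and fix $b,\kappa>0$. No efficient KL learner for
symbol-distinguishable PDFAs over $\{0,1,\#\}$ has sample size at most
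$(n/\mu)^bL^{1-\kappa}$ for $\epsilon=1$ and $\delta=1/4$. This remains
true if the learner and its evaluator may take time polynomial in $L$.
\end{theorem}

\begin{proof}
Suppose there is such a learner. Apply Theorem~\ref{pseudo} with
$\alpha=1$ and $(c-1)\kappa\ge4b+5$. Let $T=n^c$, and let $L$ be the
power of four in $[n^{c-1},4n^{c-1})$. For large $n$ we have $T\ge10L$.

Let $B_s$ emit $\#$ with probability $1/L$ in every state, and otherwise
behave as $M_s$. The automaton $B'_s$ of Section~\ref{lower} has $n+1$
states, and is symbol-distinguishable with $\mu=1/(2n^2)$. For these
parameters and large $n$, the sample size $m\ge1$ of the learner
satisfies
\begin{equation}\label{few}
m\le n^{4b}L^{1-\kappa}\le Ln^{-5}.
\end{equation}

We test a string $y\in\{0,1\}^T$ as follows. Run the learner on $m$
copies of $\#$ to obtain $H$. Independently draw $N\ge0$, with
$\Pr[N=i]=\pi_i=(1-1/L)^i/L$. Accept if $L/4\le N\le T$ and
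\[
H(0y_1\ldots y_N\#)\ge100\,\pi_N2^{-N}.
\]
The test takes time polynomial in $n$ and does not depend on $s$. Since
$H$ has total mass $1$, a uniform $y$ is accepted with probability at
most $0.01$.

Now let $y$ be a run of $M_s$, continued beyond time $T$ for the purpose
of analysis. Then $x=y_1\ldots y_N\#$ has distribution $D_{B_s}$, and
$D_{B_s}(x)=\pi_NM_s[y_1\ldots y_N]$. With probability at least $1/2$,
$H$ satisfies (\ref{covers}). For such an $H$, combine (\ref{length}),
(\ref{covers}) and (\ref{gain}). With probability at least
$0.6-e^{-10}-o(1)$ we have $L/4\le N\le T$ and
\[
H(0x)\ge\exp\left(\frac{L}{32n^4}-170m\right)\pi_N2^{-N}.
\]
Here we used $\gamma\ge n^{-2}$ and $L\ge n^5$. Since $m\le Ln^{-5}$,
the exponential factor tends to infinity. So for large $n$ the run is
accepted with probability at least $1/4$, contradicting
Theorem~\ref{pseudo}.\qed
\end{proof}

The smoothing lemma of~\cite{pg06} measures time in terms of the
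description length of the target, with no allowance for reading long
examples. The separation holds in that sense too, so the conclusion of
the lemma cannot be strengthened to polynomial time. As before,
evaluators may take time polynomial in $|x|$.

\begin{corollary}\label{separation}
Assume LPN. There is a class of PDFAs that is $L_1$ learnable in time
polynomial in the description length, $1/\epsilon$ and $1/\delta$, and
KL learnable with polynomial sample size, but not KL learnable in
polynomial time.
\end{corollary}

\begin{proof}
Consider the PDFAs over $\{0,1,\#\}$, with probabilities written in
binary, that are symbol-distinguishable with $\mu=1/(2n^2)$. Keep those
in which, for some $L\ge16$, the start state stops with probability
$1-L^{-1/2}$ and all other states stop with probability $1/L$.

For $L_1$ distance, run the learner of Theorem~\ref{bounds}(a) with
confidence parameter $\delta/2$. It does not need to know $L$. If its
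$m$ examples have total length above $8m/(\epsilon^2\delta)$, stop
reading and output the point mass on $\#$. When $L\le4/\epsilon^2$ this
happens with probability at most $\delta/2$. When $L>4/\epsilon^2$ the
point mass has $L_1$ error below $\epsilon$. So the class is $L_1$
learnable in polynomial time. Theorem~\ref{bounds}(b) gives the
polynomial sample size for KL-divergence.

For every fixed $c$, the automata $B'_s$ have description length
$O(n\log n)$, which is at most $n^2$ for large $n$. A polynomial-time KL
learner therefore uses at most $n^b$ examples on them, with $b$
independent of $c$. Choose $c$ so large that $m=\sqrt L/4$ lies between
$n^b$ and $Ln^{-5}$. Then $\xi=L^{-1/2}$, so $B'_s$ belongs to the
class, and the proof of Theorem~\ref{main} applies.\qed
\end{proof}

Finally we return to classification. The log-likelihood guarantee
of~\cite{pg06} requires KL estimates of the label class distributions,
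and Theorem~\ref{main} shows that these can be expensive. The expense is
avoided by smoothing the predicted label probabilities, an idea found
in~\cite{atw}.

\begin{corollary}
Suppose $K$ label classes have known priors $g_i$, and that their
distributions $D_i$ come from prefix-distinguishable PDFAs. With
probability $1-\delta$, an efficient algorithm achieves negative
log-likelihood risk within $\epsilon$ of optimal, using a number of
examples per class that is polynomial in
$K,n,\sigma,1/\mu,1/\epsilon,1/\delta$ and independent of $L$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{bounds}(a) to find $H_i$ with $L_1(D_i,H_i)\le\eta$ for
all $i$. Let $D=\sum_ig_iD_i$ and $H=\sum_ig_iH_i$. Let $f_i=g_iD_i/D$
and $f'_i=g_iH_i/H$ be the true and estimated label probabilities. Then
\[
\E_{x\sim D}L_1(f(x),f'(x))\le\sum_ig_iL_1(D_i,H_i)+L_1(D,H)\le2\eta.
\]
Predict with $f''_i=(1-\eta)f'_i+\eta/K$, whose expected $L_1$ distance
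from $f$ is at most $4\eta$. For $1\ge a\ge a'\ge\eta/K$ we have
$a\log(a/a')\le(a-a')(1+\log(K/\eta))$. Summing over the labels with
$f_i>f''_i$ bounds the excess risk by $2\eta(1+\log(K/\eta))$. This is
at most $\epsilon$ for some $\eta$ with $1/\eta$ polynomial in $K$ and
$1/\epsilon$.\qed
\end{proof}

\section{Conclusion}

For distinguishable automata, the extra cost of the KL-divergence is the
cost of compressing a long string from a part of the automaton that the
sample never reached. When complete strings distinguish the states, such
a string consists of a few memoryless stretches, and smoothing is
efficient. When only prefixes or symbols distinguish them, it can be
pseudorandom, and an efficient learner needs a sample almost as large as
the string is long.

We have not determined the exact time needed to predict a distinguishable
automaton from one run. Our lower bound is quasi-polynomial under a
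subexponential form of LPN, while the mixture over all automata takes
exponential time. Our argument cannot give more than a quasi-polynomial
bound, since a register of $k\le\log_2n$ bits has at most $k$
independent linear functions. It would be interesting to know whether
there is a quasi-polynomial algorithm, and whether polynomial time
suffices when $\mu$ is constant.

\end{document}
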